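\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tL}{\tau_{\mathtt L}}
\newcommand{\tU}{\tau_{\mathtt U}}
\newcommand{\dL}{\delta_{\mathtt L}}
\newcommand{\dU}{\delta_{\mathtt U}}

\title{\bf Sharp Extrapolation Bounds in Multi-Score Regression Discontinuity Designs\\ and Their Exact Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

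\begin{document}
\maketitle

\begin{abstract}
Eligibility for a program often depends on several scores. This paper studies treatment effects away from the boundary in sharp regression discontinuity designs with $d$ scores and two groups that face different monotone eligibility rules. The target group's untreated mean is assumed to be increasing and to lie below that of the comparison group, with a gap that is Lipschitz in each score. We show that the sharp bounds are values of a shortest-path problem, and we determine how fast they can be learned. Suppose that $d\ge2$, the observed regressions are H\"older smooth of order $\beta>1$, the comparison group's regression is increasing, the design densities are bounded above and below, and the errors are sub-Gaussian. Then the minimax rate at any target strictly above a boundary point is exactly $n^{-(\beta-1)/(2\beta+d)}$, and a plug-in estimator attains it uniformly over targets with no logarithmic factor. The lower bound hides a path among decoys of all sizes. It applies even in two dimensions, where a path cannot be hidden in noise alone. We also give a finite-sample confidence band that requires known Lipschitz and noise bounds. With two or three scores and a regularly shaped region, the band approaches the sharp bounds at the optimal rate for every $\beta\in(1,2]$, without knowledge of $\beta$.
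\end{abstract}

\noindent\textbf{Keywords:} External validity, minimax rate, partial identification, shape restriction, shortest path

\section{Introduction}

A regression discontinuity (RD) design compares units on the two sides of an eligibility boundary. It therefore measures the effect of a program for units on that boundary, and says little about anyone else. More can be learned when a second group faces a stricter rule, because that group is still untreated at scores where the first group is treated.

\citet{OO} study what such a comparison group reveals under three restrictions: the untreated mean rises with the score, the two groups are ordered, and the gap between them changes at a bounded rate. They find that these restrictions interact. The sharp bounds involve the positive variation of the comparison group's detrended regression function, and they can be strictly tighter than the intersection of the bounds from each restriction.

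This finding raises two questions. One is what the interaction delivers when eligibility depends on several scores, as in aid programs based on both merit and need \citep{LV}. The other is whether the extra identifying power can be recovered from data. \citet{OO} treat a single score and give no convergence rates, and their application builds confidence intervals from the intersection bounds. This paper answers both questions for designs with $d\ge2$ scores.

We obtain three results. First, under the multi-score versions of the three restrictions, the sharp bounds solve a shortest-path problem (Theorem~\ref{thm:id}). Information travels from the boundary to the target along a path, and each step of the path uses either monotonicity or the Lipschitz restriction. With one score there is only one route. With several, the route must be chosen, and the interaction matters even when all regressions are linear.

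Second, and mainly, we find the exact minimax rate for estimating these bounds (Theorem~\ref{thm:main}). Suppose that the observed regressions have H\"older smoothness $\beta>1$, that the comparison group's regression is increasing, and that the sampling conditions of Assumption~\ref{as:stat} hold. For every $d\ge2$ and every target strictly above a boundary point, the rate is
\begin{equation}\label{eq:rate}
r_n:=n^{-(\beta-1)/(2\beta+d)} .
\end{equation}
This is the rate for estimating a \emph{derivative} of a $d$-variate regression at a point \citep{Stone80}. With two scores and two derivatives it is $n^{-1/6}$, whereas the intersection bounds can be estimated at rate $n^{-1/3}$ up to a logarithm. Neither direction of the result is automatic. A path integrates estimation errors, so one might hope to gain from averaging, but no estimator improves the rate. The bounds also optimize over all paths and targets, so one might expect the logarithmic loss of uniform estimation \citep{Stone82}, but none occurs. For rules under which passing any one test suffices, the slow rate holds near an open set of linear models (Theorem~\ref{thm:local}).

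Third, we construct a confidence band that covers the sharp bounds at all targets in finite samples (Theorem~\ref{thm:band}). Its validity requires known Lipschitz and noise bounds, but no higher smoothness. With two or three scores and a regularly shaped region, its excess width has the optimal order $r_n$ simultaneously for all $\beta\in(1,2]$.

Section~\ref{sec:id} derives the identified set, Section~\ref{sec:rate} gives the minimax rate, and Section~\ref{sec:band} constructs the band. Section~\ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

\subsection*{Related Literature}

The closest paper is \citet{OO}. Our identifying assumptions are multi-score versions of theirs, and Theorem~\ref{thm:id} reduces to their Theorem~3.1(ii) when $d=1$. The use of a second cutoff group for extrapolation is due to \citet{CKTV}, who assume a constant gap between the groups. \citet{ZBI} relax this to a Lipschitz gap, and \citet{Sun} studies other relaxations. For designs with several scores, \citet{PWM} study effects along the boundary, \citet{KK} develop inference at the boundary under monotonicity, and \citet{DK} extrapolate under a comonotonicity condition. The general inference methods of \citet{AK} and \citet{ARP} do not determine the rate at which the sharp bounds studied here can be learned.

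Our main theorem belongs to the theory of non-smooth functionals. For the $L_1$ norm of a regression function, \citet{LNS} and \citet{HJM} show that suitable estimators beat the plug-in rate by a logarithmic factor. The one-score bounds are functionals of a similar kind. We show that with two or more scores no such gain is available.

The lower bound is related to the detection of a faint path in a lattice of Gaussian noise \citep{ACHZ}. In three or more dimensions, the unpredictable paths of \citet{BPP} can conceal a signal of small constant strength. In the plane this is impossible: a directed path in an $N\times N$ lattice is detectable once its strength is of larger order than $(\log N)^{-1/2}$, even if its starting point is unknown \citep{ACHZ,CZ}. The standard approach therefore fails for two scores, the leading case in practice. Proposition~\ref{prop:hide} overcomes this by putting shorter paths under the null hypothesis. To our knowledge, that proposition and the resulting exact rate are new.

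Several of our tools are borrowed. The duality between difference inequalities and shortest paths is classical \citep{McShane,Rochet}. The upper bound uses the counting argument for greedy lattice animals \citep{CGGK}. Recursive substitution of hard instances was used by \citet{AKO} to bound the query complexity of edit distance. Our band follows the one-sided reasoning of \citet{Donoho} and \citet{Dumbgen}.

\section{Identification Analysis with Multiple Scores}\label{sec:id}

Let $X_i\in\X:=[0,1]^d$ be the vector of scores, $C_i\in\{\ell,h\}$ the group, and $Y_i(0),Y_i(1)$ the real-valued potential outcomes. We write $x\le y$ for the coordinatewise order and $x\ll y$ when every coordinate is strictly smaller. ``Increasing'' means weakly increasing in this order. Lengths and diameters refer to the norm $\|x\|:=\sum_j|x_j|$ unless stated otherwise. We write $|x|_\infty$ for the maximum norm, $e_j$ for the unit vectors, and $\one$ for the vector of ones.

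Unit $i$ is treated if and only if $X_i\in T_{C_i}$, and we observe the corresponding outcome $Y_i$. Each $T_c\subset\mathbb R^d$ is a known closed set such that $x\in T_c$ and $x\le y$ imply $y\in T_c$. Examples are the \emph{all-tests rule} $\{x:x\ge t\}$, the \emph{any-test rule} $\{x:x_j\ge t_j\text{ for some }j\}$, and a threshold on a positively weighted index. Define
\[
\mu_{s,c}(x):=\E[Y_i(s)\mid X_i=x,C_i=c],\qquad \tau(x):=\mu_{1,\ell}(x)-\mu_{0,\ell}(x).
\]

We extrapolate over a known compact region $\R\subset(0,1)^d$ that is contained both in $T_\ell$ and in the closure of the complement of $T_h$. We require that $x,y\in\R$ and $x\le v\le y$ imply $v\in\R$, and that the boundary piece $\Gamma:=\R\cap\partial T_\ell$ be nonempty. The leading example is the part of a box that lies between the two eligibility boundaries. Write
\[
m:=\mu_{0,h},\qquad \delta:=\mu_{0,h}-\mu_{0,\ell},\qquad \theta:=\mu_{1,\ell}-\mu_{0,h},\qquad\text{so that}\qquad \tau=\theta+\delta .
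\]
The gap $\delta$ is called the bias function.

\begin{assumption}[Continuity]\label{as:cont}
In each group $X_i$ has support $\X$, and each $\mu_{s,c}$ is continuous on $\X$.
\end{assumption}

Points above a point of $\R$ are treated in group $\ell$. Points strictly below a point of $\R$ are untreated in group $h$, and points strictly below a point of $\Gamma$ are untreated in both groups. Hence $m$ and $\theta$ are identified on $\R$, and $\delta$ is identified on $\Gamma$. The problem is to carry $\delta$ from $\Gamma$ into the rest of $\R$.

\begin{assumption}[Shape Restrictions]\label{as:shape}
For a known $B>0$ and all $x,y\in\R$:
\begin{description}
\item[(i)] (Score monotonicity) $x\le y$ implies $\mu_{0,\ell}(x)\le\mu_{0,\ell}(y)$.
\item[(ii)] (Group monotonicity) $\delta(x)\ge0$.
\item[(iii)] (Smooth bias) $|\delta(y)-\delta(x)|\le B\|y-x\|$.
\end{description}
\end{assumption}

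\subsection{Sharp Bounds as Shortest Paths}

Assumption~\ref{as:shape} offers two upper bounds on $\delta(y)-\delta(x)$ for $x,y\in\R$. We regard each as the cost of a step from $x$ to $y$.
\begin{itemize}
\item A \emph{Lipschitz step} is always allowed and costs $B\|y-x\|$.
\item A \emph{monotone step} is allowed when $x\le y$ and costs $m(y)-m(x)$.
\end{itemize}
A \emph{chain} is a finite sequence of consecutive steps. Let $\rho(x,y)$ be the infimum of the total cost over chains from $x$ to $y$. It is identified, since it depends only on $m$ and $B$. Define
\begin{align}
\dU(x)&:=\min_{z\in\Gamma}\{\delta(z)+\rho(z,x)\},\label{eq:dU}\\
\dL(x)&:=\max_{z\in\Gamma}\{\delta(z)-\rho(x,z)\}\ \vee\ \max_{y\in\R}\{-\rho(x,y)\}.\label{eq:dL}
\end{align}

\begin{theorem}\label{thm:id}
Let $d\ge1$. Under Assumptions~\ref{as:cont} and~\ref{as:shape}, the sharp identified set of $\tau(x)$ at each $x\in\R$ is
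\[
[\tL(x),\tU(x)]:=[\theta(x)+\dL(x),\ \theta(x)+\dU(x)].
\]
Each of the functions $\tL$ and $\tU$ is attained on all of $\R$ by a single model that is consistent with the data and the assumptions.
\end{theorem}

\begin{remark}[One Score]
Let $d=1$, and let $\R$ be the interval between the cutoffs. For $s\le t$ we then have $\rho(t,s)=B(t-s)$ and $\rho(s,t)=m(t)-m(s)-V^+_B(s,t)$, where $V_B^+(s,t)$ is the positive variation of $m(x)-Bx$ on $[s,t]$. This gives the bounds in Theorem~3.1(ii) of \citet{OO}.
\end{remark}

\subsection{Numerical Illustration}

Let $d=2$, and let the groups face any-test rules with thresholds $t=(1/4,1/4)$ and $(3/4,3/4)$. Take $m(x)=4x_1$, $\delta=1$ on $\Gamma$, $B=2$, and $\bar x=(1/2,1/2)$.

The two monotonicity restrictions give $\delta(\bar x)\in[0,2]$, because a monotone step from $t$ to $\bar x$ costs $1$. The smooth-bias restriction also gives $[0,2]$, because a Lipschitz step costs $1$ as well. A chain can do better. It can raise $x_1$ by a Lipschitz step at cost $1/2$ and then raise $x_2$ by a monotone step at no cost. The sharp set for $\delta(\bar x)$ is $[0,3/2]$. With one score and a linear $m$, by contrast, the intersection bounds are already sharp.

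\section{The Minimax Rate for the Sharp Bounds}\label{sec:rate}

\subsection{Statistical Model and Estimator}

Fix $\sigma>0$ and $0<\underline f\le1\le\overline f<\infty$.

\begin{assumption}[Statistical Model]\label{as:stat}\quad
\begin{description}
\item[(i)] We observe independent random samples of size $n$ from the two groups. In each group, $X_i$ has a density on $\X$ with values in $[\underline f,\overline f]$.
\item[(ii)] The error $\varepsilon_i:=Y_i-\E[Y_i\mid X_i,C_i]$ satisfies $\E[e^{t\varepsilon_i}\mid X_i,C_i]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.
\item[(iii)] The function $m$ is increasing on $\R$.
\end{description}
\end{assumption}

The densities need not be known or smooth, and the errors may be heteroskedastic. Part (iii) extends score monotonicity to the comparison group, where it concerns an observed regression. It makes all step costs nonnegative, so the second term in \eqref{eq:dL} equals zero.

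For $\beta\ge1$ put $s:=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,M)$ be the class of functions on $\X$ whose partial derivatives of order $s$ are H\"older continuous with exponent $\beta-s$ and constant $M$. The three \emph{observed regressions} are $\mu_{1,\ell}$ on $\X\cap T_\ell$, $\mu_{0,\ell}$ on $\X\setminus T_\ell$, and $m$ on $\X\setminus T_h$. Let $\PP(\beta,M)$ be the set of models that satisfy Assumptions~\ref{as:cont}, \ref{as:shape}, and~\ref{as:stat} and in which each observed regression extends to a member of $\mathcal H(\beta,M)$. In particular, $\PP(1,K)$ requires the observed regressions to be $K$-Lipschitz. No further smoothness is imposed on counterfactual means, so the identified set is still that of Theorem~\ref{thm:id}.

A \emph{$w$-cube} is a set $I=w(v+[0,1)^d)$ with $v\in\mathbb Z^d$. Its diagonal neighbors $I^+:=I+w\one$ and $I^-:=I-w\one$ lie strictly above and strictly below every point of $I$.

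The estimator uses $b$-cubes with $b:=1/\lceil n^{1/(2\beta+d)}\rceil$. On each cube $I$ that meets $\R$, estimate $m$ by the least-squares polynomial of degree $s$ fitted to the group-$h$ observations in $I^-$. Estimate $\mu_{1,\ell}$ in the same way from the group-$\ell$ observations in $I^+$. If $I$ meets $\Gamma$, also estimate $\mu_{0,\ell}$ from the group-$\ell$ observations in $I^-$. A fit that is not unique is set to zero. This yields $\widehat m$ and $\widehat\theta$ on $\R$, and $\widehat\delta$ on $\Gamma$.

For a bounded Borel vector field $g:\R\to[0,\infty)^d$, define $\rho_g$ like $\rho$, but let a monotone step cost
\begin{equation}\label{eq:field}
\int_0^1 g\big(x+t(y-x)\big)\cdot(y-x)\,dt .
\end{equation}
Let $\widehat g$ be the coordinatewise positive part of $\nabla\widehat m$, computed cube by cube. The estimators are
\begin{align*}
\widehat\tau_{\mathtt U}(x)&:=\widehat\theta(x)+\inf_{z\in\Gamma}\{\widehat\delta(z)+\rho_{\widehat g}(z,x)\},\\
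\widehat\tau_{\mathtt L}(x)&:=\widehat\theta(x)+\Big[\sup_{z\in\Gamma}\{\widehat\delta(z)-\rho_{\widehat g}(x,z)\}\Big]_+ .
\end{align*}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\beta>1$, and $M>0$. Let $\bar x\in\R$ satisfy $z\ll\bar x$ for some $z\in\Gamma$, and let $r_n$ be as in \eqref{eq:rate}. There are constants $c,C\in(0,\infty)$ such that the following hold.
\begin{description}
\item[(i)] The plug-in estimator satisfies
\[
\sup_{P\in\PP(\beta,M)}P\Big(\sup_{x\in\R}\big\{|\widehat\tau_{\mathtt L}(x)-\tL(x)|+|\widehat\tau_{\mathtt U}(x)-\tU(x)|\big\}>Cr_n\Big)\to0 .
\]
\item[(ii)] Every sequence of estimators $\widehat T_n$ satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\PP(\beta,M)}P\big(|\widehat T_n-\tU(\bar x)|\ge cr_n\big)\ge\tfrac12 .
\]
\item[(iii)] If the intervals $[\widehat L_n,\widehat U_n]$ cover $\tau(\bar x)$ with probability at least $1-\alpha$ under every $P\in\PP(\beta,M)$, then
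\[
\liminf_{n\to\infty}\sup_{P\in\PP(\beta,M)}P\big(\widehat U_n-\tU(\bar x)\ge cr_n\big)\ge1-\alpha .
\]
\end{description}
Parts (ii) and (iii) also hold for $\beta=1$, and with $\PP(\beta,M)$ replaced by $\PP(\beta,M)\cap\PP(1,K)$ for any $K>B$.
\end{theorem}

Estimating both bounds at all targets is thus no harder, in rate, than estimating the upper bound at one target. When $\beta=1$ we have $r_n=1$, so Lipschitz continuity alone does not allow uniformly consistent estimation.

\begin{remark}[The Cost of Sharpness]
The intersection bounds use only one-step chains. They depend on levels of the observed regressions, which the proof of part (i) estimates uniformly at rate $n^{-\beta/(2\beta+d)}\log n$. Using the interaction between the restrictions therefore costs one derivative in the numerator of the exponent.
\end{remark}

\begin{remark}[Sensitivity Analysis]
Neither the constant nor the high-probability event in the proof of part (i) depends on $B$. The same error bound holds simultaneously for all larger values of the sensitivity parameter.
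\end{remark}

A minimax lower bound is of limited interest if it comes only from exotic models. The next theorem shows that the difficulty is already present next to linear ones.

\begin{theorem}\label{thm:local}
Let $d\ge2$, $\beta\ge1$, $M>0$, and $\bar x\in\R$. Let $P_0\in\PP(\beta,M)$ have affine means $\mu_{s,c}$ and $N(0,\sigma^2)$ errors independent of the scores. Write $a:=\nabla m$ and $p:=\nabla\delta$. Suppose that $a_j>0$ and $p_j>-B$ for all $j$, that
\begin{equation}\label{eq:straddle}
\min_ja_j\le B\le\max_ja_j,
\end{equation}
and that the minimum defining $\dU(\bar x)$ is attained at some $z^*\ll\bar x$. For $\epsilon_0>0$, let $\mathcal N_n$ consist of the models in $\PP(\beta,M)$ whose observed distribution is obtained from that of $P_0$ by adding to $m$ a function $\varphi$ with $|\varphi|\vee|\nabla\varphi|_\infty\le\epsilon_0r_n$. Then, for some $c>0$, parts (ii) and (iii) of Theorem~\ref{thm:main} hold with $\mathcal N_n$ in place of $\PP(\beta,M)$.
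\end{theorem}

Consider an any-test rule with threshold vector $t\in\R$, and let $t\ll\bar x$. In an affine model, $\rho(z,\bar x)=\sum_j(a_j\wedge B)(\bar x_j-z_j)$ for $z\in\Gamma$, and Assumption~\ref{as:shape} gives $p_j\le a_j\wedge B$. The minimum in \eqref{eq:dU} is therefore attained at $z^*=t$. So the theorem applies to an open set of affine models, in which one slope of $m$ is above $B$ and another is below it. With one score, \eqref{eq:straddle} would hold only at the single slope $a=B$.

\subsection{Hiding a Path in the Plane}

The lower bound adds small bumps to $m$. A chain can climb a bump by a Lipschitz step and descend it by a monotone step, and so save the height of the bump. A long increasing sequence of bumps thus moves the bound by order $r_n$. We need to show that the data cannot reveal whether such a sequence is present.

In the next proposition, diameters in $\mathbb Z^2$ refer to the maximum norm, and $\|\cdot\|_{\mathrm{TV}}$ is the total variation norm of a signed measure. Two probability measures are thus at distance at most $2$. A \emph{trail} is a sequence of sites $(t_1,y_1),(t_2,y_2),\dots$ with $t_{i+1}-t_i>|y_{i+1}-y_i|$.

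\begin{prop}\label{prop:hide}
For all integers $k,N\ge2$ there are distributions $\Pi_1$ and $\Pi_0$ on subsets $S$ of $\{0,\dots,N-1\}^2$, an integer $J\ge0$, and positive integers $L_0,\dots,L_{J-1}$ with $2^jkL_j\le N$, such that the following hold.
\begin{description}
\item[(i)] Under $\Pi_1$, the set $S$ always contains a trail of at least $N/6$ sites.
\item[(ii)] Under $\Pi_0$, the set $S$ is always covered by families $\mathcal F_0,\dots,\mathcal F_{J-1}$ of rectangles. The members of $\mathcal F_j$ have diameter less than $L_j$, and any set of diameter at most $2^{j-1}kL_j$ meets at most four of them.
\item[(iii)] Suppose that, given $S$, the sites yield independent observations. Site $v$ has law $Q_v^1$ if $v\in S$ and law $Q_v^0$ otherwise, where $\|Q_v^1-Q_v^0\|_{\mathrm{TV}}\le10^{-4}k^{-4}$. Then the laws of all the observations under $\Pi_1$ and $\Pi_0$ are at distance at most $2^{-2^J}$. Moreover, $J\to\infty$ as $N\to\infty$ with $k$ fixed.
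\end{description}
\end{prop}

The construction is recursive. A \emph{good} block lines up its good sub-blocks in one randomly chosen lane. A \emph{bad} block has the same number of good sub-blocks, but scatters them so that no short path can collect many. Each sub-block is good with the same probability in both cases. Telling a good block from a bad one thus requires evidence from two sub-blocks at once, and the statistical distance is roughly squared at each level. Meanwhile, the trail in a good block keeps a fixed fraction of the block's length. The construction needs room for lanes, which is why it requires $d\ge2$.

\section{Confidence Bands}\label{sec:band}

A band could be built from Theorem~\ref{thm:main}(i), but it would require the researcher to specify $\beta$ and $M$. We avoid this by noting that the inequality behind each step remains true when averaged over translations within $\R$. Smoothing over cubes then gives a valid bound at every bandwidth, and we may report the best of these bounds.

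\subsection{Construction}

The inputs are $B$, a Lipschitz bound $K$, the noise bound $\sigma$, and a level $\alpha\in(0,1)$. Call $w$ dyadic if $w\in\{1,1/2,1/4,\dots\}$. If any average or minimum below is over an empty set, report the whole real line.

\paragraph{Step 1: Levels.} Let $w_0$ be the largest dyadic number not exceeding $n^{-1/(d+2)}$. Form $\widetilde\theta$ and $\widetilde\delta$ like $\widehat\theta$ and $\widehat\delta$, but with $w_0$-cubes and sample means in place of polynomial fits. Let $N_0$ be the smallest number of observations in any of these means, and put
\[
E_n:=2dKw_0+\sigma\sqrt{2\log(12w_0^{-d}/\alpha)/N_0}.
\]

\paragraph{Step 2: Cube averages.} Call a cube \emph{usable} if it lies in the interior of $\R$. Let $w_*$ be the smallest dyadic number with $w_*^d\ge(\log n)^2/n$. Let $N_*$ be the smallest number of group-$h$ observations in a usable $w_*$-cube. For dyadic $w\ge w_*$ and a usable $w$-cube $I$, let $\overline Y_I$ be the equally weighted average of the group-$h$ sample means in the $w_*$-cubes that make up $I$. Put
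\[
\chi_d:=\log(8\cdot9^d),\qquad \sigma_w:=\sigma\sqrt{(w_*/w)^d/N_*},\qquad \nu_w:=2dKw_*+2\chi_d\sigma_w .
\]

\paragraph{Step 3: Shortest paths.} Form the directed graph on the $w$-cubes in $[0,1)^d$, with edges from $I$ to $I'=I\pm we_j$. Call an edge \emph{rising} if $I'=I+we_j$ and both cubes are usable. A rising edge costs $\nu_w+\min\{Bw,[\overline Y_{I'}-\overline Y_I]_+\}$, and any other edge costs $\nu_w+Bw$. Let $\mathrm{dist}_w(x,y)$ be the least cost of a walk from the cube containing $x$ to the cube containing $y$. It can be computed by Dijkstra's algorithm. Set
\[
\widetilde\rho(x,y):=\min_{\text{dyadic }w\ge w_*}\Big\{\mathrm{dist}_w(x,y)+\nu_w+2\sigma_w\log(4w^{-d-1}/\alpha)+2dBw\Big\}.
\]
The band has endpoints
\begin{align*}
\widetilde\tau_{\mathtt U}(x)&:=\widetilde\theta(x)+\inf_{z\in\Gamma}\{\widetilde\delta(z)+\widetilde\rho(z,x)\}+4E_n,\\
\widetilde\tau_{\mathtt L}(x)&:=\widetilde\theta(x)+\Big[\sup_{z\in\Gamma}\{\widetilde\delta(z)-\widetilde\rho(x,z)\}\Big]_+-4E_n .
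\end{align*}

\subsection{Coverage and Adaptation}

The next condition is used only to bound the width of the band.

\begin{assumption}[Regular Region]\label{as:reg}
Any $x,y\in\R$ are joined by a polygonal path in $\R$ of length $\|y-x\|$. There are also $x^\circ$ and $r_0>0$ such that $\R$ contains the segment from $x$ to $v$ whenever $x\in\R$ and $|v-x^\circ|_\infty\le r_0$.
\end{assumption}

The condition holds when $\R$ is convex with nonempty interior. It also holds for the part of a box between two all-tests rules, or between two any-test rules, whose threshold vectors $t_\ell\ll t_h$ lie in the box. In these two cases, take $x^\circ=(t_\ell+t_h)/2$ and join $x$ to $y$ through $x\wedge y$ or $x\vee y$, respectively.

\begin{theorem}\label{thm:band}\quad
\begin{description}
\item[(i)] For every $d\ge1$, $n\ge2$, and $P\in\PP(1,K)$,
\[
P\Big([\tL(x),\tU(x)]\subseteq[\widetilde\tau_{\mathtt L}(x),\widetilde\tau_{\mathtt U}(x)]\text{ for all }x\in\R\Big)\ge1-\alpha .
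\]
\item[(ii)] Suppose that Assumption~\ref{as:reg} holds. For every $M>0$ and every $\beta\in(1,2]$ with $\beta(d-2)<d$, there is $C<\infty$ such that
\[
\sup_{P\in\PP(\beta,M)\cap\PP(1,K)}P\Big(\sup_{x\in\R}\max\big\{\widetilde\tau_{\mathtt U}(x)-\tU(x),\ \tL(x)-\widetilde\tau_{\mathtt L}(x)\big\}>Cr_n\Big)\to0 .
\]
\end{description}
\end{theorem}

The condition $\beta(d-2)<d$ is automatic when $d\le3$. For $d\ge2$ and $K>B$, Theorem~\ref{thm:main}(iii) shows that the order $r_n$ cannot be improved. This is so even for a researcher who knows $\beta$ and $M$ and wants coverage at only one target strictly above a boundary point. The constants in the construction are conservative, and we have not tried to optimize them.

\section{Conclusion}\label{sec:concl}

With several scores, monotonicity and smooth-bias restrictions yield sharp bounds that are shortest-path values. Over the H\"older classes studied here, the minimax rate for these bounds is exactly that for a derivative of the regression function, and a plug-in estimator attains it. The sharp bounds are thus tighter than the intersection bounds but polynomially harder to estimate, which is a reason to report both.

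Our results cover sharp designs with two groups and aligned monotonicity restrictions. They do not give the exact rate for one score. We also leave open the best excess width of a band that is valid under Lipschitz continuity alone when $\beta>2$ or $\beta(d-2)\ge d$.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the model within the class considered. They may change from line to line. We identify a chain with the polygonal path through its nodes.

\subsection{Identification}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Call $\phi:\R\to\mathbb R$ a \emph{potential} if $\phi$ is $B$-Lipschitz and $m-\phi$ is increasing. These conditions say that the increment of $\phi$ over every step is at most the cost of the step. Hence $\phi$ is a potential if and only if
\begin{equation}\label{eq:pot}
\phi(y)-\phi(x)\le\rho(x,y)\qquad\text{for all }x,y\in\R .
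\end{equation}
Call a potential \emph{admissible} if it is nonnegative and equals $\delta$ on $\Gamma$.

The bias function of any model consistent with the data and the assumptions is admissible. Conversely, let $\phi$ be admissible. Define $u:=m-\phi$ on $\R$, and $u:=\mu_{0,\ell}$ on $\X\setminus\operatorname{int}T_\ell$. These closed sets intersect in $\Gamma$, where the definitions agree. By the Tietze theorem, $u$ extends continuously to $\X$. Set $Y_i(0):=u(X_i)$ for treated members of group $\ell$. This leaves the observed distribution unchanged and gives a model that satisfies the assumptions and has bias $\phi$ on $\R$.

Concatenating chains gives the triangle inequality for $\rho$. We also have $\delta(y)-\delta(x)\le\rho(x,y)\le B\|y-x\|$. Thus $\rho$ is finite and Lipschitz, $\rho(x,x)=0$, and the extrema in \eqref{eq:dU} and \eqref{eq:dL} are attained. By \eqref{eq:pot}, every admissible $\phi$ satisfies $\dL\le\phi\le\dU$. In particular, $\dL\le\delta\le\dU$.

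By the triangle inequality, $\rho(z,\cdot)$ and $-\rho(\cdot,z)$ satisfy \eqref{eq:pot} for each $z\in\R$. That property is preserved by adding constants and by taking finite-valued infima and suprema. So $\dL$ and $\dU$ are potentials. For $x\in\Gamma$, the choice $z=x$ gives $\dU(x)\le\delta(x)\le\dL(x)$, so both equal $\delta(x)$. Finally, $\dU\ge\dL\ge0$, by the choice $y=x$ in \eqref{eq:dL}. Hence $\dL$ and $\dU$ are admissible, and so are their convex combinations.
\end{proof}

\subsection{Two Lemmas}

The first lemma says that a nearly optimal chain cannot linger in a small set.

\begin{lemma}\label{lem:taut}
Let $g:\R\to[0,\infty)^d$ be bounded and Borel, and let $\zeta>0$. If a chain $\gamma$ from $x$ to $y$ has $g$-cost at most $\rho_g(x,y)+B\zeta/2$, then its length inside any Borel set $A$ is at most $3\operatorname{diam}(A)+\zeta$. In particular, its total length is at most $3d+\zeta$.
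\end{lemma}

\begin{proof}
Consider a sub-arc of $\gamma$ from $v$ to $v'$. Costs are additive when a step is subdivided, so we may replace this sub-arc by one Lipschitz step. If $v$ or $v'$ is outside $\R$, it lies within a Lipschitz step of $\gamma$. We then merge the adjacent Lipschitz steps, which does not raise the cost. The result is a chain from $x$ to $y$. It follows that the sub-arc costs at most $B\|v'-v\|+B\zeta/2$.

Let $\lambda_1$ and $\lambda_2$ be the lengths of the Lipschitz and monotone parts of the sub-arc. Monotone steps have nonnegative cost, so $\lambda_1\le\|v'-v\|+\zeta/2$. The sum of the coordinates rises by $\lambda_2$ on the monotone part and falls by at most $\lambda_1$ on the rest, so $\lambda_2\le\|v'-v\|+\lambda_1$. Therefore $\lambda_1+\lambda_2\le3\|v'-v\|+\zeta$. Apply this to the first and last points of $\gamma$ in the closure of $A$.
\end{proof}

Call a family of cubes \emph{connected} if the union of their closures is connected.

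\begin{lemma}\label{lem:animal}
Let $1/w$ be an integer and let $\alpha'\in(0,1)$. Let $\xi_I\ge0$ be independent variables indexed by the $w$-cubes in $[0,1)^d$, with $\E e^{\xi_I}\le4$. With probability at least $1-\alpha'$, every connected family $\mathcal A$ satisfies
\[
\sum_{I\in\mathcal A}\xi_I\le\chi_d|\mathcal A|+\log(w^{-d}/\alpha'),\qquad \chi_d=\log(8\cdot9^d).
\]
\end{lemma}

\begin{proof}
Each cube touches fewer than $3^d$ others. Traversing a spanning tree shows that a connected family of $j$ cubes is the range of a walk with $2(j-1)$ steps. There are thus at most $w^{-d}9^{dj}$ such families. By Markov's inequality, each violates the bound with probability at most $4^je^{-\chi_dj}w^d\alpha'$. The total probability is at most $\alpha'\sum_{j\ge1}2^{-j}=\alpha'$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We write $m$ also for the smooth extension of the observed regression. By continuity, the two agree on $\R$.

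\emph{Step 1: Errors on one cube.} For a fitting cube, let $\Psi(X_i)$ be the vector of monomials of degree at most $s$, after the cube is rescaled to $[0,1)^d$. Let $G:=(nb^d)^{-1}\sum_i\Psi(X_i)\Psi(X_i)^\top$, where the sum is over the observations used in the fit. For large $n$ all fitting cubes lie in $\X$. The eigenvalues of $\E G$ are then bounded above and away from zero. Bernstein's inequality, applied to each entry, shows that the same holds for all the matrices $G$ outside an event of probability $Cb^{-d}e^{-cnb^d}\to0$. Condition on scores outside this event. Each fit then uses at most $Cnb^d$ observations.

Compare a fitted polynomial with the degree-$s$ Taylor polynomial of the regression at a corner of the fitting cube. Their rescaled coefficient vectors differ by
\[
G^{-1}(nb^d)^{-1}\sum_i\Psi(X_i)(\mathrm{rem}_i+\varepsilon_i),\qquad |\mathrm{rem}_i|\le Cb^\beta .
\]
The remainder part has norm at most $Cb^\beta$. Each coordinate of the noise part is sub-Gaussian with variance proxy at most $C/(nb^d)\le Cb^{2\beta}$. Hence, for $C$ large enough,
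\begin{equation}\label{eq:cell}
\sup_I|\widehat m-m|\le Cb^\beta(1+\xi_I),\qquad \sup_I|\nabla\widehat m-\nabla m|_\infty\le Cb^{\beta-1}(1+\xi_I),
\end{equation}
where $\xi_I\ge0$ and $\E e^{\xi_I}\le4$. The $\xi_I$ are independent because the cubes $I^-$ are disjoint. Put $\xi_I:=0$ if $I$ misses $\R$. The other two regressions obey the same bounds.

Apply Lemma~\ref{lem:animal} with $\alpha'=1/n$ to each of the three arrays, and work on the resulting event. Taking $|\mathcal A|=1$ gives
\begin{equation}\label{eq:levels}
\sup_\R|\widehat\theta-\theta|+\sup_\Gamma|\widehat\delta-\delta|\le Cb^\beta\log n=o(r_n).
\end{equation}

\emph{Step 2: Errors along a chain.} Let $g$ be the coordinatewise positive part of $\nabla m$. If $x\le y$ are in $\R$, then so is the box $[x,y]$. By Assumption~\ref{as:stat}(iii), $\partial_jm\ge0$ on this box for each $j$ with $x_j<y_j$. Hence \eqref{eq:field} equals $m(y)-m(x)$, and $\rho=\rho_g$.

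Fix $x,y\in\R$ and $\zeta\le b$. Let $\gamma$ be a chain as in Lemma~\ref{lem:taut} for either of the fields $g$ and $\widehat g$. The cubes that $\gamma$ meets form a connected family $\mathcal A$. The chain has length at most $3d+1$, and an arc of length $b$ meets at most $2^d$ cubes. So $|\mathcal A|\le C/b$. The length of $\gamma$ in any one cube is at most $(3d+1)b$. By \eqref{eq:cell} and Lemma~\ref{lem:animal}, the costs of $\gamma$ under the two fields differ by at most
\[
Cb^\beta\sum_{I\in\mathcal A}(1+\xi_I)\le Cb^\beta(b^{-1}+\log n)\le Cr_n .
\]
Use this once for each field and let $\zeta\downarrow0$. We obtain $\sup_{x,y\in\R}|\rho_{\widehat g}(x,y)-\rho(x,y)|\le Cr_n$. Together with \eqref{eq:levels}, this proves the claim.
\end{proof}

\subsection{The Hidden Path}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
\emph{Blocks.} A level-$j$ block is a rectangle with $L_j$ sites in the $t$ direction and $W_j$ sites in the $y$ direction. Start from $L_0=W_0=1$, and define
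\begin{gather*}
\Lambda_j:=L_j+W_j,\qquad k_j:=2^jk,\qquad s_j:=k_j\Lambda_j/W_j,\qquad V_j:=k_js_j,\qquad H_j:=2V_j,\\
L_{j+1}:=H_j\Lambda_j,\qquad W_{j+1}:=V_jW_j .
\end{gather*}
Then $L_{j+1}/W_{j+1}=2(L_j/W_j+1)$, so $L_j/W_j=3\cdot2^j-2$. Thus all these numbers are integers, and
\begin{equation}\label{eq:sizes}
W_j\le L_j,\qquad \Lambda_j\le3\cdot2^jW_j,\qquad H_j\le6k^28^j,\qquad k_jL_j\le W_{j+1}.
\end{equation}

A level-$(j+1)$ block has $H_j$ columns and $V_j$ lanes. Its \emph{child} in column $i\in\{0,\dots,H_j-1\}$ and lane $l\in\{0,\dots,V_j-1\}$ is the level-$j$ block with offset $(i\Lambda_j,lW_j)$. Consecutive columns are separated by a gap of $W_j$ sites. Sites in gaps never belong to $S$.

\emph{Distributions.} Each block is good or bad. A level-$0$ block is a single site, and it belongs to $S$ if and only if it is good. For a level-$(j+1)$ block, draw $r$ uniformly from $\{0,\dots,V_j-1\}$, independently of all other draws. Exactly one child in each column $i$ is good. It lies
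\begin{itemize}
\item in lane $r$ if the parent is good;
\item in lane $r+is_j\pmod{V_j}$ if the parent is bad.
\end{itemize}

Let $J$ be the largest integer with $\Lambda_J\le N$. It exists because $\Lambda_0=2$, and it tends to infinity with $N$. Place $\lfloor N/\Lambda_J\rfloor$ level-$J$ blocks at offsets $(i\Lambda_J,0)$, $i=0,1,\dots$, and leave all other sites out of $S$. These blocks are all good under $\Pi_1$ and all bad under $\Pi_0$. By \eqref{eq:sizes}, $k_jL_j\le N$ for $j<J$.

\emph{Part (i).} Take sites $(t,y)$ and $(t',y')$ in two children that share a lane and lie in consecutive columns. They satisfy $t'-t>W_j>|y'-y|$, so trails in such children can be joined. By induction, a good level-$j$ block contains a trail of $\prod_{i<j}H_i=2^jW_j\ge\Lambda_j/3$ sites of $S$. The trails in the level-$J$ blocks can be joined in the same way. This gives at least $\lfloor N/\Lambda_J\rfloor\Lambda_J/3\ge N/6$ sites.

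\emph{Part (ii).} Let $\mathcal F_j$ consist of the good level-$j$ blocks that have a bad parent. A site of $S$ is good, and under $\Pi_0$ its level-$J$ ancestor is bad. So it lies in a member of some $\mathcal F_j$.

Consider the good children in columns $i\ne i'$ of one bad parent. If $|i-i'|\ge k_j$, their $t$-offsets differ by at least $k_j\Lambda_j$. If $|i-i'|<k_j$, their lanes are distinct and congruent modulo $s_j$, so their $y$-offsets differ by at least $s_jW_j=k_j\Lambda_j$. In both cases the distance between the children exceeds $k_j\Lambda_j-L_j\ge k_jL_j/2$.

A set of diameter at most $k_jL_j/2$ therefore meets at most one good child of each bad parent. It also meets at most four parents. Indeed, the level-$(j+1)$ blocks are the products of two families of disjoint intervals, each interval having at least $W_{j+1}\ge k_jL_j$ sites, and the set meets at most two intervals from each family.

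\emph{Part (iii).} For a block $A$, let $\mathsf G_A$ and $\mathsf B_A$ be the laws of the observations in $A$ when $A$ is good and when it is bad. Put $\mathsf D_A:=\mathsf G_A-\mathsf B_A$, and let $\kappa_j$ be the largest value of $\|\mathsf D_A\|_{\mathrm{TV}}$ over level-$j$ blocks.

Fix a level-$(j+1)$ block, and let $\mathcal I$ be its random set of good children. Apart from a common factor for the gap sites, the law of its observations is
\[
\E\bigotimes_A\big(\mathsf B_A+\mathbf 1\{A\in\mathcal I\}\mathsf D_A\big)
=\sum_F\Pr(F\subseteq\mathcal I)\bigotimes_{A\in F}\mathsf D_A\otimes\bigotimes_{A\notin F}\mathsf B_A ,
\]
where $A$ ranges over the children and $F$ over sets of children. Each child belongs to $\mathcal I$ with probability $1/V_j$, whether the parent is good or bad. So the terms with $|F|\le1$ are the same in both cases.

Since $|\mathcal I|=H_j$, the remaining terms have total norm at most $\sum_{i\ge2}\binom{H_j}{i}\kappa_j^i$ in each case. This sum is at most $(H_j\kappa_j)^2$ when $H_j\kappa_j\le1$. Therefore
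\[
\kappa_{j+1}\le2(H_j\kappa_j)^2\le72k^464^j\kappa_j^2 .
\]
This also holds when $H_j\kappa_j>1$, because $\kappa_{j+1}\le2$.

Put $u_j:=72k^464^{j+1}\kappa_j$. Then $u_{j+1}\le u_j^2$ and $u_0\le0.4608$, so $u_J\le2^{-2^J}$. The level-$J$ blocks are independent, and their number is at most $\Lambda_{J+1}/\Lambda_J\le2H_J\le12k^28^J$. The distance between the two laws of all the observations is thus at most $12k^28^J\kappa_J\le u_J$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Quantities without a superscript or subscript $S$ refer to $P_0$. Put $q_j:=a_j\wedge B$. The box $[z^*,\bar x]$ lies in $\R$ and has nonempty interior, so Assumption~\ref{as:shape} gives $p_j\le q_j$.

\emph{Step 1: The perturbations.} Let $\eta:=\frac14\min_j(\bar x_j-z_j^*)$. In this proof put $b:=n^{-1/(2\beta+d)}$ and $N:=\lfloor\eta/b\rfloor$, so that $b^{\beta-1}=r_n$. Take $n$ large enough that $N\ge2$. To the site $v=(t,y)\in\{0,\dots,N-1\}^2$ attach the cube
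\[
I_v:=o_v+[0,b]^d,\qquad o_v:=z^*+\eta\one+b(t\one+ye_1).
\]
These cubes lie in $[z^*+\eta\one,\bar x-\eta\one]$. Their interiors are disjoint because $d\ge2$.

Fix a smooth function $\psi$ with values in $[0,1]$, compact support in $(0,1)^d$, and $\psi(\one/2)=1$. For a set $S$ of sites and $\epsilon>0$, put
\[
\varphi_S(x):=\epsilon b^\beta\sum_{v\in S}\psi\big((x-o_v)/b\big),\qquad m_S:=m+\varphi_S .
\]
There is a constant $C_\psi$, depending only on $\psi$, $d$, and $\beta$, such that $\varphi_S\in\mathcal H(\beta,C_\psi\epsilon)$ and $|\varphi_S|\vee|\nabla\varphi_S|_\infty\le C_\psi\epsilon r_n$. We choose an integer $k\ge4d$ in Step~4, independently of $\epsilon$. We then take $\epsilon$ so small that
\begin{equation}\label{eq:eps}
C_\psi\epsilon\le\min\Big\{M,\ \epsilon_0,\ \min_ja_j,\ \frac{(B+\min_jp_j)\eta}{3d+1}\Big\},\qquad
\frac{\epsilon(2\overline f)^{1/2}}{\sigma}\le10^{-4}k^{-4}.
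\end{equation}
In particular, $m_S$ is increasing and belongs to $\mathcal H(\beta,M)$. Let $\rho_S\ge0$ be the corresponding shortest-path cost. Points strictly above $z^*$ are interior to $T_\ell$. So $\varphi_S$ vanishes on $\Gamma$, as well as at $\bar x$.

\emph{Step 2: The perturbed distributions belong to the model.} We claim that
\begin{equation}\label{eq:compat}
\rho_S(z,z')\ge p\cdot(z'-z)\qquad\text{for all }z,z'\in\Gamma .
\end{equation}
Take a chain from $z$ to $z'$ as in Lemma~\ref{lem:taut}, for the field $\nabla m_S$ and with $\zeta\le1$. From the cost of each step $x\to y$ subtract $p\cdot(y-x)$. For a Lipschitz step, what remains is at least $(B+\min_jp_j)\sum_j[x_j-y_j]_+$. For a monotone step, it is at least $\varphi_S(y)-\varphi_S(x)$.

If the chain misses the support of $\varphi_S$, these remainders have a nonnegative sum. Otherwise, the chain visits a point above $z^*+\eta\one$. It ends at $z'\in\partial T_\ell$, so $z'_j\le z_j^*$ for some $j$. Coordinate $j$ must then fall by at least $\eta$, and it can fall only on Lipschitz steps. The sum of the remainders is thus at least $(B+\min_jp_j)\eta-(3d+1)C_\psi\epsilon\ge0$. Letting $\zeta\downarrow0$ proves \eqref{eq:compat}.

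Now define $\delta_S(x):=\min_{z\in\Gamma}\{\delta(z)+\rho_S(z,x)\}$. This is a nonnegative potential for $m_S$, and by \eqref{eq:compat} it equals $\delta$ on $\Gamma$. The construction in the proof of Theorem~\ref{thm:id} gives a model $P_S\in\mathcal N_n$ with comparison regression $m_S$ and bias $\delta_S$. Under $P_S$, the effect at $\bar x$ equals its own sharp upper bound, which is
\[
\tU^S:=\theta(\bar x)+\delta_S(\bar x).
\]

\emph{Step 3: A trail lowers the bound.} By \eqref{eq:straddle} and $d\ge2$, we can split the coordinates into nonempty sets $\mathcal J$ and $\mathcal J^c$, with $a_j\ge B$ on $\mathcal J$ and $a_j\le B$ on $\mathcal J^c$. For $x\le y$ in $[z^*,\bar x]$, let $x'$ agree with $x$ on $\mathcal J$ and with $y$ on $\mathcal J^c$. A monotone step $x\to x'$ followed by a Lipschitz step $x'\to y$ costs
\begin{equation}\label{eq:move}
q\cdot(y-x)+\varphi_S(x')-\varphi_S(x).
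\end{equation}

Let $S$ be drawn from $\Pi_1$ of Proposition~\ref{prop:hide}, and let $v_1,\dots,v_r$ be a trail in $S$ with $r\ge N/6$. The definition of a trail gives $o_{v_{i+1}}\ge o_{v_i}+b\one$. Apply \eqref{eq:move} along the increasing sequence
\[
z^*,\quad o_{v_1},\quad o_{v_1}+\tfrac b2\one,\quad\dots,\quad o_{v_r},\quad o_{v_r}+\tfrac b2\one,\quad\bar x .
\]
Each intermediate point $x'$ shares a coordinate with some corner $o_{v_i}$ or with $\bar x$, so $\varphi_S(x')=0$. The function $\varphi_S$ also vanishes at $z^*$ and at the corners, and it equals $\epsilon b^\beta$ at the $r$ centers. Hence $\rho_S(z^*,\bar x)\le q\cdot(\bar x-z^*)-r\epsilon b^\beta$.

Under $P_0$ every step $x\to y$ costs at least $q\cdot(y-x)$, so $\rho(z^*,\bar x)\ge q\cdot(\bar x-z^*)$. Since $z^*$ attains the minimum in \eqref{eq:dU} and $N\ge\eta/(2b)$, we obtain
\begin{equation}\label{eq:good}
\tU^S\le\tU(\bar x)-\epsilon\eta r_n/12\qquad\text{under }\Pi_1 .
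\end{equation}

\emph{Step 4: The decoys barely lower the bound.} Let $S$ be drawn from $\Pi_0$, and let $z\in\Gamma$. Take a chain $\gamma$ from $z$ to $\bar x$ as in Lemma~\ref{lem:taut}, for the field $\nabla m_S$ and with $\zeta\le b$. We bound its length inside $\bigcup_{v\in S}I_v$.

Fix $j<J$ and put $R_j:=2^{j-1}kL_j$. Then $R_j\ge2d$ and $bR_j\le bN\le1$. Cut $\gamma$ into at most $(6d+3)/(bR_j)$ arcs of length at most $bR_j/2$. If one arc meets the cubes of the sites $(t,y)$ and $(t',y')$, then
\[
\max\{|t-t'|,|y-y'|\}\le\|(t-t')\one+(y-y')e_1\|\le R_j/2+d\le R_j .
\]
By Proposition~\ref{prop:hide}(ii), each arc meets the cubes of at most four members of $\mathcal F_j$. The cubes of one member form a set of diameter at most $(d+1)L_jb$. By Lemma~\ref{lem:taut}, the length of $\gamma$ in that set is at most $(3d+4)L_jb$. The length of $\gamma$ inside $\bigcup_{v\in S}I_v$ is therefore at most
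\[
\sum_{j<J}4\cdot\frac{6d+3}{bR_j}\cdot(3d+4)L_jb\le\frac{C_d}{k},\qquad C_d:=16(6d+3)(3d+4).
\]

The costs of $\gamma$ under $m$ and $m_S$ thus differ by at most $C_dC_\psi\epsilon r_n/k$. Letting $\zeta\downarrow0$ gives $\rho_S(z,\bar x)\ge\rho(z,\bar x)-C_dC_\psi\epsilon r_n/k$ for every $z\in\Gamma$. Choose $k\ge\max\{4d,24C_dC_\psi/\eta\}$. Then
\begin{equation}\label{eq:bad}
\tU^S\ge\tU(\bar x)-\epsilon\eta r_n/24\qquad\text{under }\Pi_0 .
\end{equation}

\emph{Step 5: The two cases cannot be distinguished.} The scores have the same law under every $P_S$. Since $nb^d$ grows as a power of $n$, with probability tending to one every cube $I_v$ holds at most $2\overline fnb^d$ group-$h$ observations. Condition on such scores.

Given $S$, the group-$h$ outcomes in the interiors of different cubes are independent Gaussian vectors. All other outcomes are independent of these, with a law that does not depend on $S$. Including $v$ in $S$ shifts the mean vector of cube $I_v$ by a vector of Euclidean norm at most $\epsilon b^\beta(2\overline fnb^d)^{1/2}=\epsilon(2\overline f)^{1/2}$. The total variation norm of the resulting change in law is at most this number divided by $\sigma$.

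By \eqref{eq:eps}, Proposition~\ref{prop:hide}(iii) applies. Hence the laws $\overline P_1$ and $\overline P_0$ of the data, mixed over $\Pi_1$ and $\Pi_0$, satisfy $\|\overline P_1-\overline P_0\|_{\mathrm{TV}}\to0$.

Put $c:=\epsilon\eta/48$ and $t_n:=\tU(\bar x)-3cr_n$. By \eqref{eq:good} and \eqref{eq:bad}, $\tU^S\le t_n-cr_n$ under $\Pi_1$, and $\tU^S\ge t_n+cr_n$ under $\Pi_0$. Any estimator satisfies
\[
\overline P_1(\widehat T_n\ge t_n)+\overline P_0(\widehat T_n<t_n)\ge1-o(1).
\]
On each of these events its error is at least $cr_n$, which proves the analogue of part (ii). For part (iii), coverage implies $\overline P_0(\widehat U_n\ge t_n+cr_n)\ge1-\alpha$. The same event has $\overline P_1$-probability at least $1-\alpha-o(1)$, and under $\Pi_1$ it implies $\widehat U_n-\tU^S\ge2cr_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iii)]
Let $P_0$ have uniform scores, Gaussian errors, $m(x)=B\one\cdot x$, and all other means equal to zero. Then $a=p=B\one$. For $z\in\Gamma$ we have $\delta(z)+\rho(z,\bar x)\ge\delta(\bar x)$, with equality when $z\le\bar x$. So the minimum is attained at some $z^*\ll\bar x$, and Theorem~\ref{thm:local} applies for every $\beta\ge1$. The claims follow because $\mathcal N_n\subseteq\PP(\beta,M)$. If $K>B$, the choice $\epsilon_0=K-B$ also gives $\mathcal N_n\subseteq\PP(1,K)$.
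\end{proof}

\subsection{The Confidence Band}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
\emph{Part (i).} Condition on the scores, and suppose that the band is not the whole line. Step~1 of the construction uses at most $3w_0^{-d}$ sample means. Each has bias at most $2dKw_0$ at the points where it is used. By the sub-Gaussian tail bound, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:bandlevels}
\sup_\R|\widetilde\theta-\theta|\le2E_n,\qquad\sup_\Gamma|\widetilde\delta-\delta|\le2E_n .
\end{equation}
It suffices to show that $\widetilde\rho\ge\rho$ everywhere with probability at least $1-\alpha/2$.

Fix $w$, and write $\phi_I$ for the Lebesgue average of a function $\phi$ over $I$. Define the \emph{population cost} of an edge as $\min\{Bw,m_{I'}-m_I\}$ if it is rising, and as $Bw$ otherwise. Population costs are nonnegative.

For usable $I$, the conditional mean of $\overline Y_I$ is within $dKw_*$ of $m_I$. Its deviation from that mean is sub-Gaussian with variance proxy $\sigma_w^2$. Let $\xi_I$ be the absolute deviation divided by $\sigma_w$, and put $\xi_I:=0$ for cubes that are not usable. These variables are independent, and $\E e^{\xi_I}\le2e^{1/2}\le4$.

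By Lemma~\ref{lem:animal}, the following holds with probability at least $1-\alpha'$. For every self-avoiding walk with $j$ vertices, the estimated cost $\widehat\omega$ and the population cost $\omega$ satisfy
\begin{equation}\label{eq:walk}
|\widehat\omega-(j-1)\nu_w-\omega|\le2dKw_*(j-1)+2\sigma_w\sum_{I\text{ on the walk}}\xi_I\le j\nu_w+2\sigma_w\log(w^{-d}/\alpha').
\end{equation}
Take $\alpha'=\alpha w/4$. These failure probabilities sum to at most $\alpha/2$ over dyadic $w$.

Fix $x,y\in\R$. The function $\phi:=\rho(x,\cdot)$ is a potential. Extend it to a $B$-Lipschitz function on $\X$ by $\phi(v):=\min_{v'\in\R}\{\phi(v')+B\|v-v'\|\}$. Adjacent cubes are translates of each other by $\pm we_j$. Averaging the defining inequalities of a potential shows that $\phi_{I'}-\phi_I$ is at most the population cost of the edge $I\to I'$. So any walk from the cube of $x$ to the cube of $y$ satisfies
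\[
\rho(x,y)=\phi(y)-\phi(x)\le\omega+2dBw .
\]
Apply this and \eqref{eq:walk} to a self-avoiding walk that attains $\mathrm{dist}_w(x,y)$. Doing so for every $w$ gives $\rho(x,y)\le\widetilde\rho(x,y)$.

\emph{Part (ii).} Let $w$ be a dyadic number within a factor of two of $n^{-1/(2\beta+d)}$, and let $n$ be large. We first show that the cubes of any $x,y\in\R$ are joined by a self-avoiding walk with at most $C/w$ vertices and population cost
\begin{equation}\label{eq:disc}
\omega\le\rho(x,y)+Cw^{\beta-1}.
\end{equation}

By Lemma~\ref{lem:taut}, there is a chain $\gamma$ from $x$ to $y$ with length at most $3d+1$ and cost at most $\rho(x,y)+w$. By Assumption~\ref{as:reg}, we can reroute its Lipschitz steps inside $\R$ without changing its length or cost. That assumption also makes $\R$ the closure of its interior, so $g_j:=B\wedge\partial_jm\ge0$ on $\R$. Let $d\gamma_j^+$ and $d\gamma_j^-$ be the upward and downward variation measures of coordinate $j$. Checking each type of step gives
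\begin{equation}\label{eq:integral}
\sum_j\int\big\{g_j(\gamma)\,d\gamma_j^++B\,d\gamma_j^-\big\}\le\rho(x,y)+w .
\end{equation}

Put $\gamma':=(1-t)\gamma+tx^\circ$ with $t:=2w/r_0$. The maximum-norm ball of radius $2w$ around each point of $\gamma'$ lies in $\R$. Follow $\gamma'$ by a walk on cube centers, starting at the cube that contains its first point. Move coordinate $j$ of the walk by $\pm w$ whenever $\gamma'_j$ reaches the current value of that coordinate plus or minus $w$. Perform simultaneous moves in any order. The walk stays within maximum-norm distance $w$ of $\gamma'$, so all its cubes are usable.

Consider a move in coordinate $j$ other than the first. Over the time interval since the previous move in that coordinate, $\gamma_j$ has traveled at least $w$ in the direction of the move. Hence the walk makes at most $C/w$ moves. A downward move costs $Bw$, which is at most the integral of $B\,d\gamma_j^-$ over its interval.

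For an upward move, let $\lambda$ be the length of $\gamma$ over the interval. The difference $m_{I'}-m_I$ equals $w$ times an average of $\partial_jm$ over points within distance $\lambda+Cw$ of every point of that part of $\gamma$. So the population cost of the move exceeds the integral of $g_j(\gamma)\,d\gamma_j^+$ over the interval by at most
\[
Mw(\lambda+Cw)^{\beta-1}\le Cw^\beta(1+\lambda/w),
\]
where we used $\beta\le2$. For each coordinate the intervals do not overlap, so these excesses sum to at most $Cw^{\beta-1}$.

The first moves in the $d$ coordinates cost at most $dBw$ in total. Joining the ends of the walk to the cubes of $x$ and $y$ takes a bounded number of edges, each of cost at most $Bw$. Finally, erasing loops raises neither the cost nor the number of vertices. With \eqref{eq:integral}, this proves \eqref{eq:disc}.

By Chernoff's bound, with probability tending to one uniformly over the class, $N_*\ge\underline fnw_*^d/2$ and $N_0\ge\underline fnw_0^d/2$. On this event,
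\[
\sigma_w\le C(nw^d)^{-1/2}\le Cw^\beta,\qquad E_n\le Cn^{-1/(d+2)}\sqrt{\log n}=o(r_n).
\]
The condition $\beta(d-2)<d$ is equivalent to $1/d>\beta/(2\beta+d)$. It gives $w_*\le w^\beta$ for large $n$, and hence $\nu_w\le Cw^\beta$.

Apply \eqref{eq:walk} with $\alpha'=1/n$ to the walks in \eqref{eq:disc}. With probability tending to one, for all $x,y\in\R$,
\[
\widetilde\rho(x,y)\le\rho(x,y)+C\big(w^{\beta-1}+\nu_w/w+\sigma_w\log n+w\big)\le\rho(x,y)+Cr_n .
\]
The argument for \eqref{eq:bandlevels}, with $1/n$ in place of $\alpha$, shows that the errors of $\widetilde\theta$ and $\widetilde\delta$ are $o(r_n)$ with probability tending to one. The claim now follows from the definition of the band.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andoni et al.(2010)]{AKO}
Andoni, A., Krauthgamer, R., and Onak, K. (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. \emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}.

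\bibitem[Andrews et al.(2023)]{ARP}
Andrews, I., Roth, J., and Pakes, A. (2023). Inference for linear conditional moment inequalities. \emph{Review of Economic Studies}, 90, 2763--2791.

\bibitem[Arias-Castro et al.(2008)]{ACHZ}
Arias-Castro, E., Cand\`es, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36, 1726--1757.

\bibitem[Armstrong and Koles\'ar(2018)]{AK}
Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

\bibitem[Benjamini et al.(1998)]{BPP}
Benjamini, I., Pemantle, R., and Peres, Y. (1998). Unpredictable paths and percolation. \emph{Annals of Probability}, 26, 1198--1211.

\bibitem[Cattaneo et al.(2021)]{CKTV}
Cattaneo, M. D., Keele, L., Titiunik, R., and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. \emph{Journal of the American Statistical Association}, 116, 1941--1952.

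\bibitem[Chatterjee and Zeitouni(2018)]{CZ}
Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. \emph{Annals of Applied Probability}, 28, 2635--2663.

\bibitem[Cox et al.(1993)]{CGGK}
Cox, J. T., Gandolfi, A., Griffin, P. S., and Kesten, H. (1993). Greedy lattice animals I: Upper bounds. \emph{Annals of Applied Probability}, 3, 1151--1169.

\bibitem[Deaner and Kwon(2025)]{DK}
Deaner, B. and Kwon, S. (2025). Extrapolation in regression discontinuity design using comonotonicity. Working paper.

\bibitem[Donoho(1988)]{Donoho}
Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics}, 16, 1390--1420.

\bibitem[D\"umbgen(2003)]{Dumbgen}
D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 423--449.

\bibitem[Han et al.(2020)]{HJM}
Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177, 1243--1294.

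\bibitem[Kwon and Kwon(2020)]{KK}
Kwon, K. and Kwon, S. (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

\bibitem[Londo\~no-V\'elez et al.(2020)]{LV}
Londo\~no-V\'elez, J., Rodr\'iguez, C., and S\'anchez, F. (2020). Upstream and downstream impacts of college merit-based financial aid for low-income students: Ser Pilo Paga in Colombia. \emph{American Economic Journal: Economic Policy}, 12, 193--227.

\bibitem[McShane(1934)]{McShane}
McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 837--842.

\bibitem[Okamoto and Ozaki(2024)]{OO}
Okamoto, Y. and Ozaki, Y. (2024). Bounds on extrapolated treatment effects in regression discontinuity designs. arXiv:2412.04265.

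\bibitem[Papay et al.(2011)]{PWM}
Papay, J. P., Willett, J. B., and Murnane, R. J. (2011). Extending the regression-discontinuity approach to multiple assignment variables. \emph{Journal of Econometrics}, 161, 203--207.

\bibitem[Rochet(1987)]{Rochet}
Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 191--200.

\bibitem[Stone(1980)]{Stone80}
Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8, 1348--1360.

\bibitem[Stone(1982)]{Stone82}
Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.

\bibitem[Sun(2023)]{Sun}
Sun, Y. (2023). Extrapolating away from the cutoff in regression discontinuity designs. arXiv:2311.18136.

\bibitem[Zhang et al.(2024)]{ZBI}
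Zhang, Y., Ben-Michael, E., and Imai, K. (2024). Safe policy learning under regression discontinuity designs with multiple cutoffs. arXiv:2208.13323.

\end{thebibliography}

\end{document}
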